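\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\mR}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\T}{{\mathrm T}}

\title{Interaction Pursuit with an Oracle Inequality\\ for Every Graph and Every Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graphs on the predictors and on the responses are often used to smooth the sparse coefficient matrix of a multivariate regression. For this approach, Yang, Xia and Yang (2020) give a squared error bound of the Lasso order $m\log p/n$, where $m$ is the number of nonzero coefficients. We study two questions: (a) what should replace $m$ when the coefficients are smooth; (b) whether the gain can be had without knowing the support. We prove that $m$ can be replaced by the number of small eigenvalues of the Laplacian restricted to the unknown support, at the price of adding the Laplacian energy of the coefficients. The dimension inside the logarithm is replaced by the same count for the whole graph. The result holds for every signed weighted graph and every support, needs no minimum signal strength, and allows $m>n$. The estimator is computable in polynomial time. Its error is within one logarithmic factor of the minimax error with known support, and this factor cannot be removed in general. The error can be $m$ times smaller than the minimax error over all equally sparse and equally smooth matrices on the same graph.
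\end{abstract}

\noindent{\bf Keywords:} Effective sparsity, Graph Laplacian, High-dimensional data, Multivariate regression, Oracle inequality.

\section{Introduction}
In genetics, neuroimaging and finance, many responses are regressed on many predictors, and both sets of variables carry a network. Few coefficients are nonzero, and linked variables tend to have similar coefficients. Interaction Pursuit Biconvex Optimization (IPBO), due to \citet{yang2020}, uses both properties by adding two Laplacian penalties to the Lasso. Their Theorem~1 states that $\|\hat B-B\|_F^2\lesssim m\log p/n$ under a restricted eigenvalue condition, provided that the Laplacian penalties are small. As they remark, this is no better than the bound for the Lasso.

Earlier work treats each property well on its own. Under sparsity alone the optimal rate is $m\log(ep/m)/n$ \citep{bellec2018}, and the constant is known for isotropic designs \citep{su2016,guo2024}. Under smoothness alone the rate is governed by the Laplacian spectrum \citep{kirichenko2018}. The two penalties were combined by \citet{li2008}. In the bounds of \citet{hebiri2011} the graph improves the restricted eigenvalue, but the factor $m\log p$ remains. \citet{li2020} and \citet{tran2022} add a total variation penalty, and their gains depend on the differences across edges being approximately sparse. \citet{ghosh2022} use heat flow to imitate the group Lasso over connected components. The work closest in aim to ours is \citet{huang2011}. Their estimator coincides with Laplacian shrinkage on the true support when the nonzero coefficients are large enough for that support to be recovered.

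This leaves open the case in which smoothing should help most, where the coefficients are too weak to be found one at a time. An oracle that knows the support $S$ needs to estimate only the components of $B$ along the eigenvectors of $L_{SS}$ with eigenvalue at most one. Here $L$ is the Laplacian on the set $V$ of all $pq$ coefficients, with the tuning parameters included. Let $m_L(S)$ be the number of these eigenvectors, or one if there are none, and let $\cE_L(B)$ be the Laplacian penalty at $B$. We construct an estimator, Oracle Interaction Pursuit (OIP), which does not know $S$ and satisfies
\begin{equation}\label{eq:main}
\|\hat B-B\|_F^2\lesssim\frac{\sigma^2}{n}\,m_L(S)\log\frac{e\,m_L(V)}{m_L(S)}+\cE_L(B).
\end{equation}
The constant does not depend on the graph. The choice $L=0$ gives the optimal sparse rate, and the best scaling of $L$ can be selected from the data. To our knowledge, no earlier bound adapts to the spectrum of the unknown support in this way.

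The difficulty is that the relevant eigenvectors change with $S$, and there are exponentially many supports. We show that one linear map and one set of weights serve all supports at once. The weights come from a recursion that gradually removes the low-frequency modes already accounted for. Some such construction is needed, since no heat kernel, spectral projection or other function of $L$ has the same property.

Section 2 describes the method and Section 3 states the results. Section 4 compares the bounds in three examples, and Section 5 concludes. The proofs are in the Supplementary Material at the end.

\section{Methods}
Consider the model
\[Y=XB+E,\qquad B=(\beta_{jk})\in\mR^{p\times q}.\]
The $n$ rows of $X$ are drawn from $\mathcal N_p(0,\Sigma)$ and those of $E$ from $\mathcal N_q(0,\Lambda)$, all independently. Put $V=\{1,\dots,p\}\times\{1,\dots,q\}$ and $N=pq$. We identify $p\times q$ matrices with vectors in $\mR^V$, and $\|\cdot\|$ denotes the Euclidean or Frobenius norm. Let $S$ be the support of $B$ and $m=|S|$.

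A \emph{signed Laplacian} is a symmetric matrix $L$ whose quadratic form is
\[\cE_L(f)=f^\T Lf=\sum_{\{u,v\}\subset V}w_{uv}(f_u-\epsilon_{uv}f_v)^2,\qquad w_{uv}\ge0,\quad\epsilon_{uv}=\pm1.\]
We call $\cE_L(f)$ the energy of $f$. IPBO builds signed Laplacians $\Gamma_1$ and $\Gamma_2$ from the estimated precision matrices of $Y$ and $X$. Its smoothing penalty is the energy for $L_\gamma=\gamma_1\Gamma_1\otimes I_p+\gamma_2I_q\otimes\Gamma_2$, namely
\[\cE_{L_\gamma}(B)=\gamma_1\sum_{j=1}^pB_{j\cdot}^\T\Gamma_1B_{j\cdot}+\gamma_2\sum_{k=1}^qB_{\cdot k}^\T\Gamma_2B_{\cdot k}.\]
Our results do not require this product form.

\subsection{Known support}
We begin with the simpler problem that sets the benchmark. For $A\subset V$, define the \emph{effective sparsity}
\[m_L(A)=\max\big\{1,\ \#\{\text{eigenvalues of $L_{AA}$ that are at most }1\}\big\},\]
counting multiplicities. By interlacing, $m_L(A)$ is nondecreasing in $A$. For nonempty $A$ we have $m_L(A)\le|A|$, with equality when $L=0$.

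Projecting $B$ on the eigenvectors counted by $m_L(S)$ leaves a squared error of at most $\cE_L(B)$. The benchmark is therefore $\sigma^2m_L(S)/n+\cE_L(B)$, where $\sigma$ is the noise level. Two features keep IPBO and its analysis from reaching it.
\begin{itemize}
\item[] \textbf{Entrywise threshold.} The Laplacian penalty is nonnegative and vanishes at zero. Hence IPBO with $l_1$ parameter $\lambda_1$ returns zero whenever all entries of $2X^\T Y/n$ are smaller than $\lambda_1$ in absolute value, whatever the graphs are.
\item[] \textbf{Limited smoothing.} Its error bound requires $\max(\gamma_1,\gamma_2)\max_{j,k}|\beta_{jk}|\lesssim\lambda_1$, even when $B$ has zero energy.
\end{itemize}

\subsection{General support}
Given weights $\rho_v>0$ and a linear map $F$ on $\mR^V$, the OIP estimator is
\begin{equation}\label{eq:est}
\hat B\in\argmin_Z\ \frac1n\|Y-XF(Z)\|^2+\|Z-F(Z)\|^2+\lambda\sum_{v\in V}\rho_v|Z_v|.
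\end{equation}
With $C_0=10^5$ and $\tilde L=L(I+L)^{-1}$, we require
\begin{equation}\label{eq:F}
\|Fe_v\|^2\le C_0\rho_v^2\quad(v\in V),\qquad (I-F)^\T(I-F)\preceq C_0\tilde L,
\end{equation}
where the $e_v$ are the coordinate vectors. The first requirement makes the noise in coordinate $v$ proportional to $\rho_v$, so that its threshold can be lowered. The second ensures that $F$ changes a smooth matrix only slightly.

\subsection{Computational Algorithm and Solution}
For a symmetric matrix $A$, let $A_+$ be obtained by replacing its negative eigenvalues with zero, and let $\diag(A)$ be its diagonal part.
\begin{center}\textbf{Three-stage Algorithm}\end{center}

Step 1: Starting from $M_0=0$, compute $M_1,\dots,M_N$ by
\begin{equation}\label{eq:rec}
M_{t+1}=M_t+\big(I-4L-\diag(M_t)\big)_+.
\end{equation}
Let $T_v$ be the first $t\le N$ with $(M_t)_{vv}>1/4$, and let $T_v=N$ if there is none. Set $\rho_v=T_v^{-1/2}$.

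Step 2: Find a matrix $F$ satisfying \eqref{eq:F}.

Step 3: Solve \eqref{eq:est}.

\medskip
In Step 1, a vertex that carries a concentrated low-frequency mode builds up its diagonal entry quickly. That entry then suppresses the mode, before the mode can inflate the weights of neighbouring vertices. Step 2 is a semidefinite program, by Schur complements, and Proposition~\ref{prop} shows that it is always feasible. Step 3 is a weighted Lasso. The algorithm thus consists of $N$ eigendecompositions and two convex programs of polynomial size, which we treat as solved exactly. The first two steps use only $L$. For $L=0$ they give $\rho_v=1$ and $F=I$, so OIP is the Lasso.

To learn the graphs and the tuning parameters, split the sample into three equal parts. Obtain $\Gamma_1$ and $\Gamma_2$ from the first part by any method, such as the graphical Lasso used in IPBO. Fix a finite grid $\mathcal G\subset[0,\infty)^2$ containing $(0,0)$. On the second part, run the algorithm with $L=L_\gamma$ and $\lambda=K_1\sigma\sqrt{3\ell/n}$, for all $\gamma\in\mathcal G$ and all $\ell\in\{1,2,4,\dots\}$ with $\ell\le2\log(eN)$. Here $K_1$ is the constant of Theorem~\ref{thm1}. Among these $J$ candidates, keep the one with the smallest residual sum of squares on the third part, and call it $\check B$.

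\section{Theoretical Result}
All results are nonasymptotic. They involve no condition on the degrees, weights or signs of the graph, and none on the size of the coefficients.

\begin{condition}\label{cond}
Bounded spectrum condition: There are known constants $\kappa\ge1$ and $\sigma>0$ such that $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ and $\Lambda\preceq\sigma^2I$.
\end{condition}

\begin{remark}
The matrices $\Sigma$ and $\Lambda$ themselves are unknown. In the range $m\log p\ll n$, Condition~\ref{cond} is stronger than the restricted eigenvalue condition, which suffices when $L=0$ \citep{bickel2009}. We use it because $F(Z)$ need not be sparse and $m$ may exceed $n$.
\end{remark}

\begin{theorem}\label{thm1}
Suppose Condition~\ref{cond} holds. There are positive constants $K,K_1,K_2$, depending only on $\kappa$, with the following property. Fix any signed Laplacian $L$ and any matrix $B'$, with support $S'$. Let $s\ge m_L(S')$, $\ell\ge\max\{1,\log(m_L(V)/s)\}$ and $x>0$, and put
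\[r^2=\|B-B'\|_F^2+\cE_L(B')+\frac{\sigma^2(s\ell+x)}n.\]
If $\lambda=K_1\sigma\sqrt{\ell/n}$ and $K_2r^2\le\sigma^2$, then with probability at least $1-4e^{-x}$,
\[\|\hat B-B\|_F^2\le Kr^2.\]
\end{theorem}

\begin{remark}
Taking $B'=B$, $s=m_L(S)$ and $\ell=\log(e\,m_L(V)/s)$ gives \eqref{eq:main}. The sample size has to exceed a multiple of $s\ell$, rather than of $m\log p$. The choice $\ell=\log(e\,m_L(V))$ is always allowed and needs no knowledge of $S$.
\end{remark}

The next theorem covers estimated graphs and data-driven tuning.

\begin{theorem}\label{thm2}
Suppose Condition~\ref{cond} holds. For $x>0$ let
\[\mathcal R=\min_{\gamma\in\mathcal G}\Big\{\frac{\sigma^2}n\,m_{L_\gamma}(S)\log\frac{e\,m_{L_\gamma}(V)}{m_{L_\gamma}(S)}+\cE_{L_\gamma}(B)\Big\}+\frac{\sigma^2(x+\log J)}n.\]
There are constants $K_3,K_4$, depending only on $\kappa$, such that the following holds conditionally on the first part of the sample. If $K_3\mathcal R\le\sigma^2$, then $\|\check B-B\|_F^2\le K_4\mathcal R$ with probability at least $1-6e^{-x}$.
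\end{theorem}

\begin{remark}
For $m\ge1$, the term $\gamma=(0,0)$ in the minimum equals $\sigma^2m\log(epq/m)/n$. So the rate of \citet{yang2020} is retained however poor the estimated graphs are. Their $\log p$ has to be read as $\log(pq)$ when $q$ is much larger than $p$, as part (ii) below shows with $L=0$.
\end{remark}

\begin{theorem}\label{thm3}
Let $\Sigma\preceq\kappa I$ with $\kappa\ge1$, let $\Lambda=\sigma^2I$, and put $c=1/(800\kappa)$. Let $L$ be any signed Laplacian and $\tilde B$ any estimator.

(i) Let $A\subset V$ be nonempty and $R^2\ge\lambda_{\min}(L_{AA})\sigma^2/n$. There is a $B$ supported in $A$, with $\cE_L(B)\le R^2$, such that with probability at least $1/7$,
\[\|\tilde B-B\|_F^2\ge c\inf_{\gamma\ge0}\big\{\sigma^2m_{\gamma L}(A)/n+\gamma R^2\big\}.\]

(ii) Let $f_1,\dots,f_D$ be unit vectors with disjoint supports and energies at most $\mu$. Let $1\le s\le D$ be an integer and $r^2\le\sigma^2s\log(eD/s)/n$. There is a linear combination $B$ of $s$ of these vectors, with $\cE_L(B)\le2\mu r^2$, such that $\|\tilde B-B\|_F^2\ge cr^2$ with probability at least $1/7$.
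\end{theorem}

\begin{remark}
These lower bounds follow from standard testing arguments. By (i), on every graph and every support, \eqref{eq:main} optimized over the scale of $L$ is within its logarithmic factor of the minimax error with known support. By (ii), that factor cannot be removed in general. Indeed, take $\gamma_2=0$, a connected response graph with positive signs, and a matrix $B$ with $s$ nonzero rows, each constant. For large $\gamma_1$ we have $m_L(S)=s$, $m_L(V)=p$ and $\cE_L(B)=0$. Both bounds are then of order $\sigma^2s\log(ep/s)/n$.
\end{remark}

The main new ingredient is the following deterministic statement.

\begin{proposition}\label{prop}
For every signed Laplacian $L$, the weights of Step 1 have these properties.

(i) $\sum_v\rho_v^2\le17\,m_L(V)$.

(ii) For every $A\subset V$, every $f$ supported in $A$ and every $\lambda>0$,
\[\sum_v\min(f_v^2,\lambda^2\rho_v^2)\le5000\big\{\lambda^2m_L(A)+\cE_L(f)\big\}.\]

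(iii) The system \eqref{eq:F} has a solution.
\end{proposition}

\section{Examples}
The comparisons in this section are analytical. Throughout, $\Sigma=I$ and $\Lambda=\sigma^2I$.

\begin{example}[A gain by the factor $m$]\label{ex:leaf}
Let $q=2m$, $p\ge m\ge2$ and $\log N=o(n)$, with $N\to\infty$. The response graph consists of a clique on $m$ vertices with weights $1/m$, and one leaf attached to each clique vertex with weight $\eta=1/m$. All signs are positive, $\gamma_1=1$ and $\gamma_2=0$. Let one row of $B$ equal $a=K_5\sigma\sqrt{\log N/n}$ on the clique, where $K_5$ is a large constant, and let all other entries be zero.

The matrix $L_{SS}$ has one eigenvalue $\eta$, and the others equal $1+\eta$. Hence $m_L(S)=1$ and $\cE_L(B)=a^2$. By Theorem~\ref{thm1}, the squared error of OIP is $O(a^2)$ with probability at least $1-4/N$.

By Bernstein's inequality, all entries of $2X^\T Y/n$ are smaller than $4a$ in absolute value with probability tending to one. So IPBO with $\lambda_1\ge4a$, which is the order prescribed by its theory, returns zero and has squared error $ma^2$.

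No worst-case bound in terms of the graph, the sparsity and the energy can show this gain. Apply Theorem~\ref{thm3}(ii) to the coordinate vectors of the $pm$ leaves, with $s=m$ and $\mu=1/m$. It shows that the minimax squared error over $m$-sparse matrices of energy at most $a^2$ is at least of order $ma^2$.
\end{example}

\begin{example}[Functions of the Laplacian fail]
Take the graph and the set $S$ of Example~\ref{ex:leaf}, with $\eta=m^{-1/3}$ and $m\to\infty$. Suppose that $F=\varphi(L)$ satisfies \eqref{eq:F} for some weights. For $y\perp\mathbf 1$, the Laplacian acts on the span of $(y,0)$ and $(0,y)$, written in clique and leaf coordinates, as
\[\begin{pmatrix}1+\eta&-\eta\\-\eta&\eta\end{pmatrix}.\]
The smaller eigenvalue $\mu$ is at most $\eta$, and the first coordinate of its unit eigenvector is of order $\eta$. The second part of \eqref{eq:F} forces $\varphi(\mu)\to1$, and the first then gives $\rho_v\gtrsim\eta$ on $S$. For $f=\eta\mathbf 1_S$ and $\lambda=1$, the left side of Proposition~\ref{prop}(ii) is of order $m^{1/3}$, while the right side is bounded.
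\end{example}

\begin{example}[Two chains]
Let both graphs be chains with unit weights and positive signs, and let $L_0$ be the Laplacian of the resulting grid. Consider the $m$-sparse matrices with $\cE_{L_0}(B)\le R^2$, where $m\le\min(p,q)^2$. Put $\varepsilon^2=\sigma^2\log(eN/m)/n$ and assume $\varepsilon^2/m\le R^2\le m\varepsilon^2$. Set $\gamma=\varepsilon\sqrt m/R\in[1,m]$ and $L=\gamma L_0$.

A chain on $p$ vertices has eigenvalues $4\sin^2(\pi i/2p)\ge4i^2/p^2$, $0\le i<p$, with cosine eigenvectors. Thus $L$ has at most $4N/\gamma$ eigenvalues in $[0,2]$, and their projection $\Pi'$ has diagonal entries at most $16/\gamma$. Let $\Pi$ be the projection on the eigenvectors of $L_{SS}$ with eigenvalue at most one. Following \citet{berezin1972}, we pair $2I\preceq2\Pi'+L$ with $\Pi$ and get $\tr\Pi\le2\tr(\Pi\Pi')\le32m/\gamma$. Theorem~\ref{thm1} with $s=32m/\gamma$ and $\ell=\log(eN/m)$ now gives a squared error of order
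\[\sigma R\sqrt{m\log(eN/m)/n},\]
provided that this is at most a small multiple of $\sigma^2$.

This order is minimax. The grid contains $D\ge N/(4\gamma)$ disjoint squares of side $\lfloor\sqrt\gamma\rfloor$, and each supports a normalized product of sines with $L_0$-energy at most $20/\gamma$. Apply Theorem~\ref{thm3}(ii) with $s=\lceil m/(4\gamma)\rceil\le m/\gamma$ and with $r^2$ a small multiple of $\gamma R^2$.
\end{example}

\section{Summary}
In sparse multivariate regression with Laplacian smoothing, the number of nonzero coefficients can be replaced by the number of parameters that an oracle would estimate. This holds for every graph, including graphs estimated on a separate part of the sample. The bound concerns OIP; Example~\ref{ex:leaf} shows that IPBO with its prescribed tuning does not satisfy it.

Three questions remain. We have not determined on exactly which graphs the logarithmic factor is needed. Our numerical constants are large and have not been optimized. Finally, the first two steps of the algorithm cost much more than IPBO, and a faster version would be needed for large networks.

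\appendix
\section*{Supplementary Material}

\section{Proof of Proposition~\ref{prop}}
Two classical devices are used: dyadic truncation \citep{bakry1995} and a discrete form of the IMS localization formula \citep{simon1983}.

For the analysis, continue \eqref{eq:rec} for all $t$. Write $\cE=\cE_L$ and
\[H_t=\diag(M_t),\quad h_t(v)=(M_t)_{vv},\quad P_t=(I-4L-H_t)_+,\quad\delta_t(v)=(P_t)_{vv}.\]
Thus $h_{t+1}=h_t+\delta_t$ and $\delta_t\ge0$.

\begin{lemma}\label{lem:rec}
For all $t\ge1$ and $v\in V$:

(a) $0\preceq M_t\preceq tI$ and $I\preceq4L+H_t+M_t/t$;

(b) $4(LM_t)_{vv}\le h_t(v)\le2$;

(c) $\sum_{i\ge0}\sum_u\delta_i(u)^2\le m_L(V)$.
\end{lemma}

\begin{proof}
Put $A_i=I-4L-H_i$.

(a) Since $A_i\preceq I$, we have $0\preceq P_i\preceq I$. For $i<t$ we also have $P_i\succeq A_i\succeq A_t$. Sum over $i<t$.

(b) We have $A_iP_i=P_i^2$ and $(P_i^2)_{vv}\ge\delta_i(v)^2$. Hence
\[4(LP_i)_{vv}\le(1-h_i(v))\delta_i(v)-\delta_i(v)^2=(1-h_{i+1}(v))\delta_i(v)\le\int_{h_i(v)}^{h_{i+1}(v)}(1-y)\,dy.\]
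Summing gives $4(LM_t)_{vv}\le h_t(v)-h_t(v)^2/2$, which implies the first inequality. If $v$ maximizes $h_t$, then $|(M_t)_{uv}|\le h_t(v)$ for all $u$, because $M_t\succeq0$. Therefore
\[(LM_t)_{vv}=\sum_{u\ne v}w_{uv}\{h_t(v)-\epsilon_{uv}(M_t)_{uv}\}\ge0,\]
and so $h_t(v)\le2$.

(c) The norm $\|A_+\|$ is the Frobenius distance from $A$ to the negative semidefinite cone. Since $A_{i+1}=(A_i-P_i)+(P_i-\diag(P_i))$ and $A_i-P_i\preceq0$,
\[\|P_{i+1}\|^2\le\|P_i-\diag(P_i)\|^2=\|P_i\|^2-\sum_u\delta_i(u)^2.\]
Sum over $i$ and use $\|P_0\|^2=\|(I-4L)_+\|^2\le m_L(V)$.
\end{proof}

For $j\in\mathbb Z$ and $a\ge0$, let $\theta_j(a)=\min\{(a-2^{-j})_+,2^{-j}\}$. For $y$ in a Euclidean space, let $\phi_j(y)=\theta_j(\|y\|)y/\|y\|$, with $\phi_j(0)=0$. Extend quadratic forms to vector-valued functions on $V$ by summing over coordinates. The form $\tilde\cE$ of $\tilde L$ satisfies
\begin{equation}\label{eq:var}
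\tilde\cE(g)=\min_z\{\|g-z\|^2+\cE(z)\}\le\min\{\|g\|^2,\cE(g)\}.
\end{equation}

\begin{lemma}\label{lem:layer}
We have $a^2/4\le\sum_j\theta_j(a)^2\le a^2$. For every vector-valued $g$ on $V$,
\[\sum_j\cE(\phi_j\circ g)\le\cE(g),\qquad\sum_j\tilde\cE(\phi_j\circ g)\le\tilde\cE(g).\]
\end{lemma}

\begin{proof}
If $a=2^{-i}(1+b)$ with $0\le b<1$, then $\sum_j\theta_j(a)^2=4^{-i}(b^2+1/3)$. This lies between $a^2/4$ and $a^2$.

The $\theta_j$ are nonnegative and nondecreasing, and $\sum_j\theta_j(a)=a$. Hence $\sum_j(\theta_j(a)-\theta_j(a'))^2\le(a-a')^2$ and $\sum_j\theta_j(a)\theta_j(a')\le aa'$. For unit vectors $y,y'$ we have $\|ay-a'y'\|^2=(a-a')^2+aa'\|y-y'\|^2$. It follows that
\[\sum_j\|\phi_j(y)-\phi_j(y')\|^2\le\|y-y'\|^2\quad\text{for all }y,y'.\]
Since $\phi_j$ is odd, applying this on each edge proves the claim for $\cE$. For $\tilde\cE$, let $z$ attain the minimum in \eqref{eq:var}, and use $\phi_j\circ z$ as a competitor for $\phi_j\circ g$.
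\end{proof}

\begin{proof}[Proof of (i)]
If $T_v<N$, the Cauchy--Schwarz inequality gives $1/16<h_{T_v}(v)^2\le T_v\sum_i\delta_i(v)^2$. By Lemma~\ref{lem:rec}(c), these vertices contribute at most $16m_L(V)$ to $\sum_v\rho_v^2$. The vertices with $T_v=N$ contribute at most one.
\end{proof}

\begin{proof}[Proof of (ii)]
By scaling, take $\lambda=1$. Let $\Pi$ be the projection on the eigenvectors of $L_{AA}$ with eigenvalue at most one, extended by zero outside $A$. Put $\pi_v=\Pi_{vv}$.

Fix $t\ge1$, and write $M=M_t$ and $h_v=h_t(v)$. Let $Z=M\circ M$ be the entrywise square. The Schur product theorem gives $Z\succeq0$ and $M\circ(tI-M)\succeq0$, that is, $Z\preceq tH_t$. Also $Z_{vv}=h_v^2$ and $0\le Z_{uv}\le4$.

For a real function $g$ supported in $A$, let $D_g$ be the diagonal matrix with entries $g_v$, and put $Q=D_gZD_g$. Expanding each edge term gives
\[\tr(LQ)=\sum_{\{u,v\}}w_{uv}Z_{uv}(g_u-\epsilon_{uv}g_v)^2+\sum_vg_v^2\sum_{u\ne v}w_{uv}(Z_{vv}-Z_{uv}).\]
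We have $Z_{vv}-Z_{uv}=h_v^2-(\epsilon_{uv}M_{uv})^2\le2h_v(h_v-\epsilon_{uv}M_{uv})$. So the last inner sum is at most $2h_v(LM)_{vv}\le h_v^2/2$, by Lemma~\ref{lem:rec}(b). Thus $\tr(LQ)\le4\cE(g)+\frac12\tr Q$. Since $Q\succeq0$ is supported on $A\times A$, we also have $\tr Q\le\tr(\Pi Q)+\tr(LQ)$. Therefore
\begin{equation}\label{eq:loc}
\sum_vg_v^2h_v^2=\tr Q\le2\tr(\Pi Q)+8\cE(g).
\end{equation}

Split $g=g'+g''$, where $g'$ is the restriction of $g$ to $\{v:t\pi_v\le h_v\}$. Using $Z\preceq tH_t$ for $g'$ and $\Pi\preceq I$ for $g''$,
\[\tr(\Pi Q)\le2\|Z^{1/2}D_{g'}\Pi\|^2+2\|Z^{1/2}D_{g''}\Pi\|^2\le2\sum_vg_v^2\min(t\pi_vh_v,h_v^2).\]
As $h_v\le2$, we have $4\min(t\pi_vh_v,h_v^2)\le h_v^2/2+\min(8t^2\pi_v^2,14)$. Inserting these two bounds in \eqref{eq:loc} gives
\[\sum_vg_v^2h_t(v)^2\le16\cE(g)+28\sum_vg_v^2\min(t^2\pi_v^2,1).\]

Apply this with $t=4^j$ and $g=\phi_j\circ f$, and sum over $j\ge0$. Here $g_v^2\le4^{-j}$, and $\sum_j\min(4^j\pi_v^2,4^{-j})\le8\pi_v/3$. By Lemma~\ref{lem:layer},
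\[\sum_v\sum_{j\ge0}\theta_j(|f_v|)^2h_{4^j}(v)^2\le16\cE(f)+75\tr\Pi.\]
Suppose $T_v<N$ and put $a=\min(|f_v|,\rho_v)$. If $\theta_j(a)>0$, then $2^{-j}<\rho_v$. This means $4^j>T_v$, so $j>0$ and $h_{4^j}(v)>1/4$. The inner sum for $v$ is therefore at least $\sum_j\theta_j(a)^2/16\ge a^2/64$. The vertices with $T_v=N$ have total squared weight at most one. Hence
\[\sum_v\min(f_v^2,\rho_v^2)\le1+1024\,\cE(f)+4800\tr\Pi,\]
which proves (ii).
\end{proof}

\begin{proof}[Proof of (iii)]
\emph{Step 1: passing to $\tilde L$.} Let $G=H_t+M_t/t$, so that $0\preceq G\preceq3I$. For any $f$ and $z$, Lemma~\ref{lem:rec}(a) applied to $z$ gives
\[\|f\|\le\|f-z\|+2\cE(z)^{1/2}+\|G^{1/2}z\|\le(1+\sqrt3)\|f-z\|+2\cE(z)^{1/2}+\|G^{1/2}f\|.\]
Since $(1+\sqrt3)^2+4<12$, \eqref{eq:var} yields $I\preceq24\tilde L+2G$. Let $I_t$ be the diagonal matrix with entries $\mathbf 1\{T_v\le t\}$. Then $2H_t\preceq I/2+4I_t$, so
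\begin{equation}\label{eq:level}
I\preceq48\tilde L+8I_t+4M_t/t.
\end{equation}

\emph{Step 2: an inequality for $0\preceq Q\preceq I$.} Write $Q$ as the Gram matrix of vectors $g_v$, which have norm at most one. Let $Q_j$ be the Gram matrix of the vectors $\phi_j(g_v)$. It vanishes for $j\le0$. For $j\ge1$ we have $Q_j=D_jQD_j$, where $D_j$ is diagonal with entries $\theta_j(\|g_v\|)/\|g_v\|$ and $0/0=0$. Such an entry is nonzero only if $\|g_v\|>2^{-j}$. Thus $Q_j\preceq D_j^2\preceq4^j\diag(Q_j)$, and $\tr(M_tQ_j)\le2\cdot4^j\tr Q_j$. Pairing \eqref{eq:level} with $Q_j$ at $t=16\cdot4^j$ gives
\[\tr Q_j\le96\tr(\tilde LQ_j)+16\sum_v\theta_j(\|g_v\|)^2\,\mathbf 1\{4^{-j}\le16\rho_v^2\}.\]
Sum over $j$, using Lemma~\ref{lem:layer} and $\theta_j^2\le4^{-j}$. This gives
\begin{equation}\label{eq:Q}
\tr Q\le384\tr(\tilde LQ)+64\sum_v\min(Q_{vv},22\rho_v^2).
\end{equation}

\emph{Step 3: an inequality for $0\preceq Z\preceq D_a$, where all $a_v>0$.} Write $Z=\int_0^\infty Q(y)\,dy$, where $Q(y)$ is the spectral projection of $Z$ on $(y,\infty)$. Split the integral at $32a_v$, and use $(z-b)_+\le z^2/(4b)$ for $b>0$. This gives
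\[\int_0^\infty\min(Q(y)_{vv},22\rho_v^2)\,dy\le704\,a_v\rho_v^2+\frac{(Z^2)_{vv}}{128\,a_v}.\]
From $Z\preceq D_a$ we get $ZD_a^{-1}Z\preceq Z$, so $\sum_v(Z^2)_{vv}/a_v\le\tr Z$. Integrating \eqref{eq:Q} and absorbing $\frac12\tr Z$, we obtain
\begin{equation}\label{eq:Z}
\tr Z\le768\tr(\tilde LZ)+90112\sum_va_v\rho_v^2.
\end{equation}

\emph{Step 4: separation.} Let $U=I-C_0\tilde L$. Let $\mathcal D$ be the set of diagonals of symmetric matrices $\Psi$ with $\Psi\succeq0$ and $\Psi\succeq U$. This set is convex and is stable under adding nonnegative vectors. It is closed, because positive semidefinite matrices with bounded diagonals are bounded.

Suppose that $(C_0\rho_v^2)_v\notin\mathcal D$. Then some $a\ge0$ satisfies
\[\inf_{d\in\mathcal D}\sum_va_vd_v>C_0\sum_va_v\rho_v^2.\]
Since $d\ge0$ on $\mathcal D$, we may increase $a$ slightly and assume that all $a_v>0$. Let $P$ be the projection on the positive eigenspaces of $D_a^{1/2}UD_a^{1/2}$, and put
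\[\Psi=D_a^{-1/2}\big(D_a^{1/2}UD_a^{1/2}\big)_+D_a^{-1/2},\qquad Z=D_a^{1/2}PD_a^{1/2}.\]
Then $\Psi\succeq0$, $\Psi\succeq U$ and $0\preceq Z\preceq D_a$. By \eqref{eq:Z}, $\sum_va_v\Psi_{vv}=\tr(UZ)\le C_0\sum_va_v\rho_v^2$, which is a contradiction.

So there is a $\Psi\succeq0$ with $\Psi_{vv}\le C_0\rho_v^2$ and $\Phi:=\Psi+C_0\tilde L\succeq I$. Set $F=\Phi^{-1}\Psi$. Then $F^\T F=\Psi\Phi^{-2}\Psi\preceq\Psi\Phi^{-1}\Psi\preceq\Psi$. The same computation for $I-F=\Phi^{-1}C_0\tilde L$ gives $(I-F)^\T(I-F)\preceq C_0\tilde L$.
\end{proof}

\section{Proof of Theorem~\ref{thm1}}
Below, $C$ denotes constants that depend only on $\kappa$, and $K_2$ is chosen large at the end. The assumption $K_2r^2\le\sigma^2$ implies $s,\ell,x\le n/K_2$. Put
\[C_1=8\kappa C_0,\qquad\tau=\sqrt{2C_1\ell/n},\qquad K_1=4\sqrt{2C_1},\]
so that $\lambda=4\sigma\tau$. Define
\[\|\Delta\|_\rho=\sum_v\rho_v|\Delta_v|,\qquad\cX\Delta=\big(XF(\Delta)/\sqrt n,\ \Delta-F(\Delta)\big).\]
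By Proposition~\ref{prop}(i), $\sum_v\rho_v^2\le17se^\ell$.

Let $A$ be a fixed $p\times q$ matrix with $\|A\|\le a$, and put $\zeta=\|XA\|^2/(n\kappa a^2)$. Then $n\zeta$ is a combination of $\chi_n^2$ variables with nonnegative weights of sum at most one. By Jensen's inequality, $\mE e^{n\zeta/4}\le2^{n/2}$. Since $\zeta\le8e^{n(\zeta-8)/4}$ when $\zeta\ge8$,
\begin{equation}\label{eq:chi}
\mE[\zeta\mathbf 1\{\zeta>8\}]\le8e^{-n},\qquad P(\zeta>8)\le e^{-n}.
\end{equation}

The next lemma uses Gaussian concentration in the manner of \citet{bellec2018}.

\begin{lemma}\label{lem:noise}
With probability at least $1-2e^{-x}$, for all $\Delta$,
\[n^{-1}\langle E,XF(\Delta)\rangle\le\sigma\tau\|\Delta\|_\rho+Cr(\|\Delta\|+\|\cX\Delta\|).\]
\end{lemma}

\begin{proof}
Let $\nu_v^2=\|XF(e_v)\|^2/n$ and $W=\sum_v\nu_v^2\mathbf 1\{\nu_v^2>C_1\rho_v^2\}$. By \eqref{eq:F} and \eqref{eq:chi}, $\mE W\le17C_1se^{\ell-n}$. Hence $W\le17C_1s$ except on an event of probability at most $e^{\ell-n}\le e^{-x}$.

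Given $X$, the variable $\xi_v=n^{-1}\langle E,XF(e_v)\rangle$ is centred Gaussian with variance at most $\sigma^2\nu_v^2/n$. Put $\omega^2=\sum_v(|\xi_v|-\sigma\tau\rho_v)_+^2$. A standard Gaussian $g$ satisfies $\mE(|g|-b)_+^2\le e^{-b^2/2}$ for $b\ge0$. Use this with $b=\sqrt{2\ell}$ when $\nu_v^2\le C_1\rho_v^2$, and use the variance bound otherwise. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:omega}
n^{-1}\langle E,XF(\Delta)\rangle-\sigma\tau\|\Delta\|_\rho\le\omega\|\Delta\|,\qquad\mE[\omega^2\mid X]\le\frac{\sigma^2}n(17C_1s+W).
\end{equation}
Take the supremum of the left side of the first inequality over $\|\Delta\|+\|\cX\Delta\|\le1$. Given $X$, it is a $\sigma/\sqrt n$-Lipschitz function of the standardized noise. If $W\le17C_1s$, it is therefore at most $\sigma\sqrt{34C_1s/n}+\sigma\sqrt{2x/n}\le Cr$ with conditional probability at least $1-e^{-x}$. The lemma follows by homogeneity.
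\end{proof}

For the design we use the small-ball method of \citet{mendelson2015}.

\begin{lemma}\label{lem:design}
With probability at least $1-e^{-x}$, we have $\|\Delta\|\le C\|\cX\Delta\|+C\tau\|\Delta\|_\rho$ for all $\Delta$.
\end{lemma}

\begin{proof}
If $\|\Delta\|>2\|F(\Delta)\|$, then $\|\Delta\|\le2\|\Delta-F(\Delta)\|\le2\|\cX\Delta\|$. By homogeneity it remains to treat $\mathcal T=\{\Delta:\|F(\Delta)\|=1,\ \|\Delta\|\le2\}$, which we may assume to be nonempty.

Let $X_i\in\mR^p$ be the $i$th row of $X$. For $\|A\|=1$, put $\psi_i(A)=\min(\|A^\T X_i\|,1)$. The variable $\|A^\T X_i\|^2$ has mean at least $1/\kappa$, and its second moment is at most three times its squared mean. By the Paley--Zygmund inequality,
\begin{equation}\label{eq:sb}
\mE\psi_i(A)\ge c_1:=\frac1{12\sqrt{2\kappa}},\qquad\text{while}\quad\frac1n\sum_i\psi_i(A)\le\frac{\|XA\|}{\sqrt n}.
\end{equation}
Define
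\[\Xi=\sup_{\Delta\in\mathcal T}\Big\{\mE\psi_1(F(\Delta))-\frac1n\sum_i\psi_i(F(\Delta))-3\tau\|\Delta\|_\rho\Big\}.\]
Let $g_1,\dots,g_n$ and the entries of $E_0\in\mR^{n\times q}$ be independent standard Gaussians, independent of $X$. Then
\begin{align*}
\mE\Xi&\le\sqrt{2\pi}\,\mE\sup_{\Delta\in\mathcal T}\Big\{\frac1n\sum_ig_i\psi_i(F(\Delta))-\tau\|\Delta\|_\rho\Big\}\\
&\le\sqrt{2\pi}\,\mE\sup_{\Delta\in\mathcal T}\Big\{\frac1n\langle E_0,XF(\Delta)\rangle-\tau\|\Delta\|_\rho\Big\}\le2\sqrt{2\pi}\sqrt{34C_1s/n}.
\end{align*}
The first inequality is symmetrization followed by the replacement of signs with Gaussians; it uses $\sqrt{2\pi}<3$. The second is the Sudakov--Fernique inequality: of two Gaussian processes with equal means, the one with smaller increment variances has the smaller expected supremum \citep{adler2007}. It applies given $X$ because $y\mapsto\min(\|y\|,1)$ is $1$-Lipschitz. The third is \eqref{eq:omega} with $\Lambda=I$ and $\sigma=1$.

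For large $K_2$ we thus have $\mE\Xi\le c_1/4$. Changing one row of $X$ changes $\Xi$ by at most $1/n$. By the bounded differences inequality, $P(\Xi>c_1/2)\le e^{-nc_1^2/8}\le e^{-x}$. When $\Xi\le c_1/2$, \eqref{eq:sb} gives $c_1/2\le\|\cX\Delta\|+3\tau\|\Delta\|_\rho$ on $\mathcal T$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Let $Z^*$ be the restriction of $B'$ to $S^*=\{v:|B'_v|>\lambda\rho_v\}$. By Proposition~\ref{prop}(ii),
\begin{equation}\label{eq:ref}
\|B'-Z^*\|^2+\lambda^2\sum_{v\in S^*}\rho_v^2\le Cr^2.
\end{equation}
By \eqref{eq:F} and \eqref{eq:var},
\[\|Z^*-F(Z^*)\|\le\sqrt{C_0}\,\{\cE_L(B')^{1/2}+\|B'-Z^*\|\}\le Cr.\]
Hence $\|B-F(Z^*)\|\le Cr$ as well. Put
\[b=\big(X(B-F(Z^*))/\sqrt n,\ F(Z^*)-Z^*\big).\]
Since $Z^*$ is not random, \eqref{eq:chi} gives $\|b\|\le Cr$ with probability at least $1-e^{-x}$. We work on this event and on those of Lemmas~\ref{lem:noise} and~\ref{lem:design}.

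The objective in \eqref{eq:est} is $\|(Y/\sqrt n,0)-\cX Z\|^2+\lambda\|Z\|_\rho$, and the residual at $Z^*$ is $(E/\sqrt n,0)+b$. Let $\Delta=\hat B-Z^*$. Comparing the objective at $\hat B$ and at $Z^*$ gives
\[\|\cX\Delta\|^2+\lambda\|\Delta\|_\rho\le\frac2n\langle E,XF(\Delta)\rangle+2\|b\|\,\|\cX\Delta\|+2\lambda\sum_{v\in S^*}\rho_v|\Delta_v|.\]
The last term is at most $Cr\|\Delta\|$ by \eqref{eq:ref}. Applying Lemma~\ref{lem:noise} and then Lemma~\ref{lem:design},
\[\|\cX\Delta\|^2+\frac\lambda2\|\Delta\|_\rho\le Cr\|\cX\Delta\|+C\frac r\sigma\lambda\|\Delta\|_\rho.\]
For large $K_2$ the last term is at most $\lambda\|\Delta\|_\rho/4$. Therefore $\|\cX\Delta\|\le Cr$ and $\lambda\|\Delta\|_\rho\le Cr^2$. Lemma~\ref{lem:design} now gives $\|\Delta\|\le Cr+Cr^2/\sigma\le Cr$. Finally, $\|\hat B-B\|\le\|\Delta\|+\|Z^*-B'\|+\|B'-B\|\le Cr$.
\end{proof}

\section{Proof of Theorem~\ref{thm2}}
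Condition on the first part of the sample, and let $\gamma$ attain the minimum in $\mathcal R$. One grid value of $\ell$ lies between $\log(e\,m_{L_\gamma}(V)/m_{L_\gamma}(S))$ and twice that number. For large $K_3$, Theorem~\ref{thm1} shows that the corresponding candidate $j_0$ has squared error at most $C\mathcal R$, with probability at least $1-4e^{-x}$.

Now condition on the second part too. Let $\Delta_1,\dots,\Delta_J$ be the errors of the candidates, and let $X,E$ refer to the third part, of size $n'=n/3$. Put $a_j=\|X\Delta_j\|/\sqrt{n'}$. By \eqref{eq:chi}, \eqref{eq:sb} and Hoeffding's inequality,
\[c_1\|\Delta_j\|/2\le a_j\le\sqrt{8\kappa}\,\|\Delta_j\|\quad\text{for all }j,\]
except with probability $J(e^{-n'}+e^{-n'c_1^2/2})$. This is at most $e^{-x}$ for large $K_3$. With $\varepsilon=\sigma\sqrt{2(x+\log(2J))/n'}$, the Gaussian tail bound gives $|\langle E,X\Delta_j\rangle|/n'\le\varepsilon a_j$ for all $j$, except with probability $e^{-x}$.

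The selected index $j$ then satisfies $a_j^2-2\varepsilon a_j\le a_{j_0}^2+2\varepsilon a_{j_0}$. Thus $a_j\le a_{j_0}+2\varepsilon$, and $\|\Delta_j\|^2\le C\mathcal R$.\qed

\section{Proof of Theorem~\ref{thm3}}
We first prove the following claim. Let $f_1,\dots,f_D$ be orthonormal, let $1\le s\le D$, and let $0<r^2\le\sigma^2s\log(eD/s)/n$. Then some combination $B$ of $s$ of these vectors has $\|B\|\le r$ and satisfies $\|\tilde B-B\|^2\ge r^2/(160\kappa)$ with probability at least $1/7$.

Form $s$ disjoint blocks of $h=\lfloor D/s\rfloor$ indices, and put $a^2=r^2/(10\kappa s)$. Since $\log(eD/s)\le2.5\log(2h)$, we have $a^2\le\sigma^2\log(2h)/(4\kappa n)$. In each block, choose one of the $2h$ vectors $\pm af_i$ uniformly and independently, and let $B$ be the sum. Decode each block by the choice nearest to the projection of $\tilde B$ on the span of that block. Each wrongly decoded block contributes at least $a^2/2$ to $\|\tilde B-B\|^2$.

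The Kullback--Leibler divergence between the laws of $(X,Y)$ under $B_1$ and $B_2$ is at most $n\kappa\|B_1-B_2\|^2/(2\sigma^2)$. Fix all blocks but one. Comparing with the law in which this block is zero shows that the information about its choice is at most $\log(2h)/8$. For $h\ge2$, Fano's inequality gives an error probability of at least $3/8$. For $h=1$, the divergence between the two choices is at most $(\log2)/2$, and Pinsker's inequality gives an error probability of at least $1/4$.

The number of errors is thus at most $s$ and has mean at least $s/4$. So it is at least $s/8$ with probability at least $1/7$, and the loss is then at least $sa^2/16=r^2/(160\kappa)$. The same holds for at least one fixed $B$, which proves the claim.

For (i), let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $L_{AA}$, and let $s$ be the largest index with $s\mu_s\sigma^2/n\le R^2$. Apply the claim to the first $s$ eigenvectors, with $D=s$ and $r^2=s\sigma^2/n$. Then $\cE_L(B)\le\mu_sr^2\le R^2$. It remains to check that the infimum in (i) is at most $5r^2$. If $s=|A|$, take $\gamma=0$. Otherwise take $\gamma=2/\mu_{s+1}$, for which $m_{\gamma L}(A)\le s$ and $\gamma R^2<2(s+1)\sigma^2/n\le4r^2$.

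For (ii), apply the claim directly. Each edge meets at most two of the supports, so $\cE_L(\sum_ib_if_i)\le2\sum_ib_i^2\cE_L(f_i)\le2\mu r^2$.\qed

\end{document}
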